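\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tL}{\tilde L}
\newcommand{\tK}{\tilde{\mathcal K}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Limits of reliable data-based control using eDMD]{Limits of reliable data-based control using extended DMD with finite elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schaller, Worthmann, Philipp, Peitz and N\"uske state that bilinear extended Dynamic Mode Decomposition with linear finite elements of mesh size $h$ has $L^2$ prediction error $\mathcal O(h)$, uniformly in the control, along trajectories that stay in the sampled set. We show that this fails in every dimension $d\ge2$, even with infinite data. Suppose that the mesh is a standard lattice near a boundary point where the system has an inward and an outward velocity that are not parallel. Then the worst-case error over controls and smooth observables is at least $\exp(h^{-\alpha})$ for some $\alpha>0$. For $\dot x=u$ on the unit square, a fixed control with one switch attains the largest possible order $\exp(c/h)$, along trajectories at a fixed distance from the boundary. Conversely, for $\mathcal C^2$ vector fields we prove the bound $\mathcal O(h)$ on convex polytopes that are invariant under all controls, and on equidistant meshes in dimension one without invariance. In both cases, $\mathcal O(h^{-d-2}\log(1/h))$ samples suffice in place of $\mathcal O(h^{-2d-2})$.
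\end{abstract}

\maketitle

\section{Introduction}

An optimizer that works with a surrogate model searches through all admissible controls. Error bounds for data-based optimal and predictive control must therefore be uniform in the control. We study how far such bounds extend for extended Dynamic Mode Decomposition (eDMD) with a dictionary of finite elements.

In the Koopman framework, a nonlinear flow is replaced by a linear evolution of observables, i.e., functions of the state. The generator of this evolution is compressed to a finite dictionary and then estimated from $m$ samples~\cite{Klus}. This causes a \emph{projection error} and an \emph{estimation error}. The latter is bounded in~\cite{Nuske,Llam}. For finite elements and autonomous systems, both are treated by Zhang and Zuazua~\cite{ZZ}.

We consider the control-affine system
\begin{equation}\label{eq:ode}
\dot x(t)=f^{u(t)}(x(t)),\qquad f^u:=g_0+\sum\nolimits_{i=1}^{n_c}u_ig_i,
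\end{equation}
with locally Lipschitz vector fields $g_i:\R^d\to\R^d$. Controls are measurable and take values in a compact convex set $\U\subset\R^{n_c}$. Data are sampled in a convex polytope $\X\subset\R^d$ with nonempty interior. Since the data say nothing about the dynamics outside $\X$, predictions are assessed on
\[
\A(t):=\{x_0\in\X\mid x(\tau;x_0,u)\in\X\text{ for all }\tau\in[0,t]\}.
\]
The main result of Schaller et al.\ \cite[Theorem~6]{Source} concerns the bilinear surrogate with linear elements of mesh size $h$. It asserts that the error in $L^2(\A(t))$ is at most $\varepsilon$, uniformly in the control and with probability $1-\delta$, for some $h=\mathcal O(\varepsilon)$ and all $m$ above a threshold of order $\varepsilon^{-2d-2}/\delta$. Invariance of $\X$ is not assumed. This matters in applications, where it is the controller that keeps the state in $\X$. The survey~\cite{Survey} lists \cite{ZZ,Source} as the available $L^2$ bounds on the full approximation error.

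Our first contribution is a lower bound showing that this assertion fails for $d\ge2$, and that neither a slower rate nor more data can restore it. Let the mesh be a standard lattice near a boundary point at which the system can move inward and outward with non-parallel velocities. Then arbitrarily small oscillations of the input, at a frequency of order $1/h$, produce an error of at least $\exp(h^{-\alpha})$ for suitable smooth observables (Theorem~\ref{thm:general}). For $\dot x=u$ on the square, the control can be fixed, and the error has the maximal order $\exp(c/h)$ well inside $\A(t)$ (Theorem~\ref{thm:switch}). In both cases a single observable works for all small $h$ (Corollary~\ref{cor:single}).

Our second contribution is to prove the bound, for $\mathcal C^2$ vector fields and with less data, if $\X$ is invariant or if $d=1$ and the mesh is equidistant (Theorem~\ref{thm:pos}). The first case is a standard energy argument. The second rests on a discrete conservation law. Under a mild condition on the boundary velocities, these results combine to a dichotomy on lattice meshes for $d\ge2$: the error is $\mathcal O(h)$ if $\X$ is invariant, and grows faster than every power of $1/h$ otherwise (Corollary~\ref{cor:dich}).

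The closest result we know in the eDMD literature is due to \v{C}ukarska et al.\ \cite{Cuk}. For autonomous systems, they prove convergence without a rate if the Koopman semigroup is quasi-contractive. They also construct approximate generators with unbounded positive eigenvalues, using a sampling density with a cusp and a dictionary concentrated there. We use uniform sampling and the usual hat functions, and we bound the prediction error itself. In numerical analysis, it is classical that an improper boundary treatment destabilizes schemes for hyperbolic equations~\cite{Gunz,Tadmor}, and that unstable boundaries emit parasitic waves~\cite{Tref}. These ideas guide our construction. Instability alone does not settle the question, however. The boundary has no influence on the exact solution in $\A(t)$, and in dimension one the same boundary treatment converges there.

Section~\ref{sec:edmd} defines the surrogate. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:control} draws the consequences for optimal control and gives a remedy, and Section~\ref{sec:end} concludes.

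\section{Koopman generator and extended DMD}\label{sec:edmd}

In this section, we fix the dictionary and recall the surrogate used in~\cite{Source}, see also~\cite{Peitz}.

\subsection{eDMD with finite elements}
For $h=1/n$, $n\in\N$, let a conforming triangulation of $\X$ be given whose cells $K$ have diameter at most $Ch$ and contain a ball of radius $ch$. Here and below, $c,C>0$ may depend on the system, on $\X$, on the mesh family and on the horizon $T$, but not on $h$, $m$, $\delta$ or the data. All statements are for sufficiently small $h$.

Let $\V$ be the span of the hat functions $\psi_j$, let $P$ be the $L^2$ projection onto $\V$, and let $I_h$ be the nodal interpolant. We write $\|\cdot\|$ for the norm of $L^2(\X)$ and identify $z\in\V$ with its vector of nodal values, whose Euclidean norm is $|z|$. We freely use the standard interpolation estimates and the inequalities
\[
ch^{d/2}|z|\le\|z\|\le Ch^{d/2}|z|,\qquad\|\nabla z\|\le Ch^{-1}\|z\|,
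\]
see~\cite{Ciarlet}. The Galerkin projection of the Koopman generator is $L^uz:=P(f^u\cdot\nabla z)$.

Let $e_0=0$ and let $e_1,\dots,e_{n_c}$ be the unit vectors. For each input $e_i$, one takes data points $x_1,\dots,x_m\in\X$ and sets $\langle v,w\rangle_m:=\frac{|\X|}m\sum_lv(x_l)w(x_l)$. The eDMD estimator is
\[
\tL^{e_i}:=\tilde C^{-1}\tilde A,\qquad\tilde C_{jk}=\langle\psi_j,\psi_k\rangle_m,\quad\tilde A_{jk}=\langle\psi_j,f^{e_i}\cdot\nabla\psi_k\rangle_m.
\]
Equivalently, $\tL^{e_i}z=\tilde P(f^{e_i}\cdot\nabla z)$, where $\tilde P$ is the $\langle\cdot,\cdot\rangle_m$-orthogonal projection onto $\V$. By $m=\infty$ we mean $\tL^{e_i}=L^{e_i}$.

\subsection{Bilinear surrogate}
Set $\tL^u:=\tL^{e_0}+\sum_{i\ge1}u_i(\tL^{e_i}-\tL^{e_0})$. The prediction of $\varphi(x(t;\cdot,u))$ is $\tK^t_u\varphi:=z(t)$, where
\begin{equation}\label{eq:surr}
\dot z(\tau)=\tL^{u(t-\tau)}z(\tau),\qquad z(0)=P\varphi.
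\end{equation}
Its error is
\[
\err_h(\varphi,u,t):=\|\varphi(x(t;\cdot,u))-\tK^t_u\varphi\|_{L^2(\A(t))}.
\]
The control enters \eqref{eq:surr} backwards because Koopman operators compose in reverse order. In~\cite{Source}, the equation is written with $u(\tau)$. We do not exploit this difference, and our lower bounds hold for both conventions.

\begin{exmp}\label{ex:duffing}
The Duffing oscillator of \cite[Example~1]{Source} is $\dot x=(x_2,\,x_1-2x_1^3u)$. Take $\X=[-1,1]^2$ with the standard triangulation and $\U=[0,1]$. At the boundary point $(0.9,1)$, the inputs $0$ and $1$ give the velocities $(1,0.9)$ and $(1,-0.558)$. They point outward and inward and are not parallel. Hence Theorem~\ref{thm:general} applies, and the worst-case error diverges as $h\to0$.
\end{exmp}

\section{Uniform upper bounds: Invariant sets and intervals}\label{sec:upper}

We first bound the estimation error, in a form that also serves the lower bounds. Fix $\delta\in(0,1)$.

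\begin{assum}\label{as:data}
Either $m=\infty$, or the data for each input $e_i$ are i.i.d.\ and uniform on $\X$, with $m\ge C_0h^{-d-2}\log(1/(h\delta))$ for a sufficiently large constant $C_0$.
\end{assum}

This includes the sample sizes required in~\cite{Source}. Put $\|e\|_*^2:=\sum_K|K|\,\|e\|^2_{L^\infty(K)}$. This norm dominates $\|\cdot\|$ and is equivalent to it on $\V$.

\begin{prop}\label{prop:data}
Under Assumption~\ref{as:data}, there is an event $\Omega_h$ of probability at least $1-\delta$ on which the estimators are defined and, for all $u\in\U$ and $z\in\V$,
\begin{equation}\label{eq:est}
\|(\tL^u-L^u)z\|\le Ch\max_i\min_{w\in\V}\|f^{e_i}\cdot\nabla z-w\|_*\le Ch\|\nabla z\|\le C\|z\|.
\end{equation}
Moreover, on $\Omega_h$ the entry of the matrix $h\tL^u$ belonging to the nodes $x,x'$ has modulus at most $Ce^{-c|x-x'|/h}$. For $m=\infty$, these statements hold surely.
\end{prop}

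\begin{proof}
Let $E_K$ be the span of the affine functions and the components of $g_0,\dots,g_{n_c}$, restricted to $K$. Let $\Omega_h$ be the event that, for each data set, each cell $K$ and all $e,v\in E_K$,
\begin{equation}\label{eq:event}
|\langle1_Ke,v\rangle_m-\langle1_Ke,v\rangle|\le h|K|\,\|e\|_{L^\infty(K)}\|v\|_{L^\infty(K)}.
\end{equation}
The dimension of $E_K$ is bounded. Choose an Auerbach basis for the supremum norm, i.e., a basis of unit vectors whose coordinate functionals have norm one. It suffices to prove \eqref{eq:event} for basis elements with $ch$ in place of $h$. For these, $|\X|1_Kev$ is bounded and has variance at most $Ch^d$. By Bernstein's inequality, each such estimate fails with probability at most $2\exp(-cmh^{d+2})$. A union bound over $\mathcal O(h^{-d})$ estimates gives $\mathbb P(\Omega_h)\ge1-\delta$.

Summing \eqref{eq:event} yields $\frac12\|v\|^2\le\langle v,v\rangle_m\le2\|v\|^2$ on $\V$. Let $w\in\V$ and $e=f^{e_i}\cdot\nabla z-w$. Then $v:=(\tL^{e_i}-L^{e_i})z=(\tilde P-P)e$ satisfies
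\[
\tfrac12\|v\|^2\le\langle v,v\rangle_m=\langle e-Pe,v\rangle_m-\langle e-Pe,v\rangle\le Ch\|e\|_*\|v\|.
\]
Since $\U$ is bounded, \eqref{eq:est} follows.

The decay of the entries is the usual one for inverses of sparse matrices, cf.~\cite{DMS}. The matrices $M=h^{-d}\tilde C$ and $h^{1-d}\tilde A$ have bounded entries and couple only neighbouring nodes. The spectrum of $M$ lies in $[c,C]$. Hence the series
\begin{equation}\label{eq:neumann}
M^{-1}=C^{-1}\sum\nolimits_{l\ge0}(\operatorname{Id}-M/C)^l
\end{equation}
converges geometrically, and its $l$-th term couples only nodes at distance $\mathcal O(lh)$.
\end{proof}

In particular, $\|\tL^u\|\le C/h$ on $\Omega_h$. For every system and every control, this gives the crude bound
\begin{equation}\label{eq:crude}
\err_h(\varphi,u,t)\le Ce^{Ct/h}\|\varphi\|_{L^\infty(\X)}.
\end{equation}
In two situations, much more is true.

\begin{thm}\label{thm:pos}
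Let Assumption~\ref{as:data} hold and let $g_0,\dots,g_{n_c}$ be of class $\mathcal C^2$. Suppose that
\begin{enumerate}
\item[(a)] $\X$ is forward invariant under every control, or
\item[(b)] $d=1$ and the mesh is equidistant.
\end{enumerate}
Then, on $\Omega_h$, we have $\err_h(\varphi,u,t)\le Ch\|\varphi\|_{\mathcal C^2}$ for all $\varphi\in\mathcal C^2(\X)$, all controls $u$ and all $t\in[0,T]$.
\end{thm}

\begin{proof}
Let $z$ solve \eqref{eq:surr}. We omit the superscript $u(t-\tau)$.

(a) Let $Z(\tau)(x)$ be the value of $\varphi$ at time $t$ along the trajectory that is at $x$ at time $t-\tau$. Then $\dot Z=f\cdot\nabla Z$, $Z(0)=\varphi$ and $\|Z(\tau)\|_{\mathcal C^2}\le C\|\varphi\|_{\mathcal C^2}$. Invariance implies $f\cdot\nu\le0$ for the outer normal $\nu$. Thus, for $e\in\V$,
\[
2\langle Le,e\rangle=\int_{\partial\X}(f\cdot\nu)e^2-\int_\X(\operatorname{div}f)e^2\le C\|e\|^2.
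\]
By \eqref{eq:est}, the same bound holds for $\tL$. The function $e=z-I_hZ$ satisfies
\[
\dot e-\tL e=(\tL-L)I_hZ+P\big(f\cdot\nabla I_hZ-I_h(f\cdot\nabla Z)\big).
\]
The right-hand side and $e(0)$ have norm at most $Ch\|\varphi\|_{\mathcal C^2}$. Gronwall's inequality proves the claim.

(b) We may assume $\X=[0,1]$ with cells $K_j=[jh,(j+1)h]$. Primes denote cellwise spatial derivatives. Put
\[
w=Pz',\qquad r=z'-w,\qquad N^2=h^{-2}\|r\|^2+\|z'\|^2.
\]
Then $r\perp\V$. On each cell $w'=-r'$, so $\|w\|_{H^1}\le CN$. Initially $N\le C\|\varphi\|_{\mathcal C^2}$, because $\|r\|\le\|(P\varphi)'-I_h(\varphi')\|\le Ch\|\varphi\|_{\mathcal C^2}$. We show that $N$ stays bounded.

For $v\in\V$, we have $\|fv-I_h(fv)\|_*\le Ch^2\|v\|_{H^1}$. Hence
\[
\langle fr,v\rangle=\langle r,fv-I_h(fv)\rangle\le Ch^2N\|v\|,
\]
that is, $\|P(fr)\|\le Ch^2N$. Also $\|f^{e_i}z'-I_h(f^{e_i}w)\|_*\le ChN$, so \eqref{eq:est} gives $\|(\tL-L)z\|\le Ch^2N$. Since $Lz=P(fw)+P(fr)$, we obtain
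\begin{equation}\label{eq:split}
\|\dot z-I_h(fw)\|\le Ch^2N.
\end{equation}
Let a bar denote the mean of the two endpoint values on a cell. Then $(I_h(fw))'=\bar fw'+(I_hf)'\bar w$. The last term differs from $I_h(f'w)$ by at most $ChN$ in norm. With \eqref{eq:split} and the inverse inequality,
\begin{equation}\label{eq:split2}
\|\dot z'-\bar fw'-I_h(f'w)\|\le ChN.
\end{equation}

The key point is that $rw'$ telescopes. Set $F_j=\int_{K_j}r\psi_j$ for $j<n$ and $F_n=0$. From $r\perp\V$ we get $F_0=0$ and $\int_{K_j}r\psi_{j+1}=-F_{j+1}$. If $a$ and $b$ are the left and right endpoint values of $r$ on $K_j$, then $F_j=h(2a+b)/6$ and $F_{j+1}=-h(a+2b)/6$. Therefore
\[
\int_{K_j}rw'=-\int_{K_j}rr'=\frac{a^2-b^2}2=\frac6{h^2}\big(F_j^2-F_{j+1}^2\big).
\]
We sum by parts and use $|\bar f_j-\bar f_{j-1}|\le Ch$ and $F_j^2\le h\|r\|^2_{L^2(K_j)}$. This gives $|\langle r,\bar fw'\rangle|\le C\|r\|^2$. Since $r\perp I_h(f'w)$, estimate \eqref{eq:split2} implies
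\[
\tfrac12\tfrac{\mathrm d}{\mathrm d\tau}N^2=h^{-2}\langle r,\dot z'\rangle+\langle z',\dot z'\rangle\le CN^2.
\]
Hence $N\le C\|\varphi\|_{\mathcal C^2}$ on $[0,t]$. By \eqref{eq:split}, the residual $R=\dot z-fz'=\dot z-fw-fr$ satisfies $\|R\|\le Ch\|\varphi\|_{\mathcal C^2}$. For almost every $x_0\in\A(t)$, the chain rule gives
\[
z(t)(x_0)-(P\varphi)(x(t;x_0,u))=\int_0^tR(\tau)\big(x(t-\tau;x_0,u)\big)\,\mathrm d\tau.
\]
The flow maps are uniformly bi-Lipschitz on $\A(t)$. Taking $L^2(\A(t))$ norms and using $\|P\varphi-\varphi\|\le Ch^2\|\varphi\|_{\mathcal C^2}$ completes the proof.
\end{proof}

\section{Lower bounds for the approximation error}\label{sec:lower}

This section contains the main results. From now on, $d\ge2$. We find growing solutions of the Galerkin equations on a half-space and then transfer them to the data-based surrogate on $\X$.

The \emph{standard} (Kuhn) triangulation of $\R^d$ is cut out by the hyperplanes $y_i\in\Z$ and $y_i-y_j\in\Z$, $i\ne j$. We need this structure near one point only.

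\begin{assum}\label{as:lattice}
The meshes are a \emph{lattice at} $x^*\in\partial\X$. That is, there are $r_0>0$, an invertible matrix $G$ and nodes $x_h$ with $|x_h-x^*|\le Ch$ such that the following holds in the coordinates $y=G^{-1}(x-x_h)/h$. Within the cube $|y|_\infty<2r_0/h$, the set $\X$ coincides with $\{y_1\ge0\}$, and the mesh coincides with the standard triangulation.
\end{assum}

The standard triangulation of a box is a lattice at every point in the relative interior of a facet. If each triangle of a fixed triangulation of a polygon is subdivided regularly into $n^2$ congruent ones, the meshes are a lattice at every boundary point other than the original vertices.

\subsection{The Galerkin generator on a half-space}
The nodes of $\{y_1\ge0\}$ are $(j,k)\in\N_0\times\Z^{d-1}$. For a constant velocity $v\in\R^d$, let $D(v)=M^{-1}A(v)$ be the Galerkin matrix of $v\cdot\nabla$, where $M$ is the mass matrix. No boundary condition is imposed, just as in eDMD.

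Fourier series in $k$ decompose $D(v)$ into operators $D_\theta(v)=M_\theta^{-1}A_\theta(v)$ on $\ell^2(\N_0)$, with $\theta\in(\R/2\pi\Z)^{d-1}$. They describe the action on nodal values of the form $a_je^{i\theta\cdot k}$. The matrices $M_\theta$ and $A_\theta$ are tridiagonal and depend smoothly on $\theta$, and $c\le M_\theta\le C$. Integration by parts shows that $A_\theta+A_\theta^*$ vanishes except for its $(0,0)$ entry, which is a multiple of $v_1$. Thus, in the inner product given by $M_\theta$, the operator $D_\theta(v)$ is skew-adjoint up to rank one, and skew-adjoint if $v_1=0$. By \eqref{eq:neumann}, the entries of $D$ and $D_\theta$ decay exponentially off the diagonal.

For a bounded velocity function $v(s)$, let $\Phi_\theta(s,s')$ be the propagator of $\frac{\mathrm da}{\mathrm ds}=D_\theta(v(s))a$.

\begin{lem}\label{lem:power}
Let $v$ have period $S_0$ and put $W_\theta=\Phi_\theta(S_0,0)$. Suppose that the supremum $\Lambda$ of the spectral radii of the $W_\theta$ exceeds one. Then some $W_\theta$ has an eigenvalue of modulus $\Lambda$, and there are $l\in\N_0$ and $C_v$ such that
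\[
\|\Phi_\theta(s,s')\|\le C_v(1+s-s')^l\Lambda^{(s-s')/S_0}\qquad\text{for all }\theta\text{ and }s\ge s'.
\]
One can take $l=0$ if, for each $\theta$, the eigenvalues of modulus $\Lambda$ have total algebraic multiplicity at most one.
\end{lem}

\begin{proof}
We use standard perturbation theory~\cite{Kato}. By Duhamel's formula, $W_\theta$ is a compact perturbation of an $M_\theta$-unitary operator. Its spectrum outside the closed unit disc therefore consists of isolated eigenvalues of finite multiplicity. The spectral radius is upper semicontinuous, so $\Lambda$ is attained.

Fix $\theta_0$. Choose a circle about zero with radius in $(1,\Lambda)$ that separates the eigenvalues of $W_{\theta_0}$ of modulus $\Lambda$, if any, from the remaining spectrum. Let $l_0$ be their total multiplicity. For $\theta$ near $\theta_0$, the resolvent of $W_\theta$ is uniformly bounded on this circle, and the exterior spectral projection has rank $l_0$ and bounded norm. The interior part of $W_\theta^N$ is $\mathcal O(\Lambda^N)$ by Cauchy's formula. The exterior part is the $N$-th power of a bounded $l_0\times l_0$ matrix of spectral radius at most $\Lambda$. By the Schur form, it is $\mathcal O(N^{l_0-1}\Lambda^N)$. Compactness in $\theta$ and periodicity give the claim.
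\end{proof}

We now compute these operators. Write
\[
p=-v_1,\qquad q=v_2-v_1/2,
\]
so that $p$ is the outward component of $v$. On $\ell^2(\N_0)$, define
\[
\Pi a=(a_0,0,0,\dots),\qquad(Ja)_0=a_1,\qquad(Ja)_j=\tfrac12(a_{j-1}+a_{j+1})\quad(j\ge1).
\]

\begin{lem}\label{lem:symbol}
\textup{(i)} For $\theta=(\pi,0,\dots,0)$, we have $D_\theta(v)=p\Pi+2iqJ$, up to a diagonal unitary similarity independent of $v$.

\textup{(ii)} Let $d=2$, $c_\theta=\cos(\theta/2)$, $s_\theta=\sin(\theta/2)$ and $b_\pm=s_\theta(2c_\theta\pm1)/(1\pm c_\theta+c_\theta^2)$. Every spectral value $\lambda\notin i\R$ of $D_\theta(v)$ satisfies
\begin{equation}\label{eq:disp}
\big(\lambda-iq(b_++b_-)\big)^2=-q^2(b_+-b_-)^2-p^2b_+b_-.
\end{equation}
\end{lem}

\begin{proof}
First let $d=2$. In the coordinates $(y_1,\hat y_2)=(y_1,y_2-y_1/2)$, we have $v\cdot\nabla=-p\partial_1+q\hat\partial_2$. Write the nodal values as $a_je^{i\theta\hat y_2}$, which amounts to a diagonal unitary similarity.

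One period of the strip $j\le y_1\le j+1$ consists of two isosceles triangles of area $1/2$. Up to a common phase, the first carries the values $a_je^{\pm i\theta/2}$ on its base and $a_{j+1}$ at its apex. On it, the function has mean $(2c_\theta a_j+a_{j+1})/3$ and gradient $(a_{j+1}-c_\theta a_j,\,2is_\theta a_j)$. The second triangle is the mirror image, with $a_j$ and $a_{j+1}$ exchanged. An affine function with vertex values $z_1,z_2,z_3$ has squared $L^2$ norm $\frac1{24}(\sum|z_i|^2+|\sum z_i|^2)$ on such a triangle. Hence the strip contributes the following blocks to rows and columns $j,j+1$ of $6M_\theta$ and $6A_\theta$:
\begin{gather*}
\mathsf M=\begin{pmatrix}1+c_\theta^2&c_\theta\\c_\theta&1+c_\theta^2\end{pmatrix},\\
\mathsf A=p\begin{pmatrix}1+2c_\theta^2&-3c_\theta\\3c_\theta&-1-2c_\theta^2\end{pmatrix}+2iqs_\theta\begin{pmatrix}2c_\theta&1\\1&2c_\theta\end{pmatrix}.
\end{gather*}
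For $\theta=\pi$, we get $6M_\theta=\operatorname{diag}(1,2,2,\dots)$, and (i) follows. For $d>2$, a finite element function of $(y_1,y_2)$ is also piecewise affine on the $d$-dimensional standard triangulation. The integrals over one period are therefore the same, which proves (i) in general.

In (ii), $\lambda$ is an eigenvalue, since $D_\theta$ is skew-adjoint up to rank one. Let $a$ be an eigenvector, let $\mathsf N=\lambda\mathsf M-\mathsf A$, and let $F_j$ be the first component of $\mathsf N(a_j,a_{j+1})^\top$. The eigenvalue equation says that
\[
F_0=0,\qquad\mathsf N(a_j,a_{j+1})^\top=(F_j,-F_{j+1})^\top\quad(j\ge0).
\]
As a linear combination of $a$ and its shift, $F$ also satisfies the rows $j\ge1$ of the eigenvalue equation. Since $F_0=0$, we obtain
\[
0=\Re\langle(\lambda M_\theta-A_\theta)F,F\rangle=(\Re\lambda)\langle M_\theta F,F\rangle.
\]
Thus $F=0$, and so $\det\mathsf N=0$. Dividing the determinant by $1+c_\theta^2+c_\theta^4$ gives $(\lambda-2iqb_+)(\lambda-2iqb_-)+p^2b_+b_-=0$, which is \eqref{eq:disp}.
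\end{proof}

By (i), an outward velocity amplifies the sawtooth on the boundary. It also removes a neighbourhood of the boundary from $\A(t)$. The next lemma obtains growth from a normal velocity of mean zero, by tuning it to the distance between the two ends of the spectrum $[-1,1]$ of $J$. The proof adapts the classical recurrence for Mathieu's equation~\cite{McL}.

\begin{lem}\label{lem:floquet}
Let $0<\epsilon\le1/4$. For either sign, the equation
\begin{equation}\label{eq:mathieu}
\frac{\mathrm da}{\mathrm d\sigma}=\big(2\epsilon\cos(2\sigma)\,\Pi\pm iJ\big)a
\end{equation}
has a nonzero solution in $\ell^2(\N_0)$ with $a(\sigma+\pi)=-e^{\pi\varrho}a(\sigma)$ for some $\varrho>0$.
\end{lem}

\begin{proof}
The substitution $a_j\mapsto(-1)^ja_j$ reduces the claim to the plus sign. For $\varrho>0$ and $k\in\Z$, set
\[
\lambda_k=\varrho+i(2k+1),\qquad\Gamma_k=\sqrt{\lambda_k^2+1},\qquad\kappa_k=i(\Gamma_k-\lambda_k),
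\]
with the principal root. Then $\frac i2(\kappa_k+\kappa_k^{-1})=\lambda_k$ and $\lambda_k-i\kappa_k=\Gamma_k$. As a function of $\lambda$ in the right half-plane, $\kappa$ is continuous, never has modulus one, and tends to zero at infinity. Hence $\sup_k|\kappa_k|<1$. The ansatz
\[
a_j(\sigma)=\sum\nolimits_{k\in\Z}\xi_k\kappa_k^je^{\lambda_k\sigma}
\]
satisfies the rows $j\ge1$ of \eqref{eq:mathieu}. Row $0$ becomes
\begin{equation}\label{eq:rec}
\Gamma_k\xi_k=\epsilon(\xi_{k-1}+\xi_{k+1}),\qquad k\in\Z.
\end{equation}

For $k\ge1$, we have $|\Gamma_k|^2=|\lambda_k-i||\lambda_k+i|\ge8$. Given $\xi_0=1$, the equations with $k\ge1$ thus form a fixed-point problem in $\ell^1(\N)$ with contraction constant at most $1/4$. Its solution depends continuously on $\varrho$ and satisfies $|\xi_1|\le1/6$. Put $H=\Gamma_0-\epsilon\xi_1$. Since $|\Gamma_0|^2=\varrho|\varrho+2i|$ ranges from $0$ to $\infty$, there is $\varrho>0$ with $|H|=\epsilon$.

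Multiply all $\xi_k$, $k\ge0$, by a number $\zeta$ with $\zeta^2=\epsilon/H$, and define $\xi_{-k-1}=\overline{\xi_k}$. For $k=0$, equation \eqref{eq:rec} reads $H\zeta=\epsilon\bar\zeta$, which holds because $|\zeta|=1$. For $k<0$, it follows from $\Gamma_{-k-1}=\overline{\Gamma_k}$. Finally, \eqref{eq:rec} gives $\sum_k|k\xi_k|<\infty$, so the series may be differentiated termwise in $\ell^2$. Its component $a_0$ is nonzero because $\xi_0\ne0$.
\end{proof}

\subsection{From the half-space to the surrogate}
Let $\ell\ge0$ be a common Lipschitz constant on $\X$ of the fields $f^u$, $u\in\U$.

\begin{lem}\label{lem:transfer}
Under Assumptions~\ref{as:data} and~\ref{as:lattice}, there is $C_*\ge4$ with the following property. Let $u:[0,t]\to\U$ be a control with $S:=t/h\ge1$. Suppose that the propagators for $v(s)=G^{-1}f^{u(t-hs)}(x^*)$ satisfy
\[
\|\Phi_\theta(s,s')\|\le Be^{\mu(s)-\mu(s')}\qquad\text{for all }\theta\text{ and }0\le s'\le s\le S,
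\]
where $B\ge1$ and $\mu$ is nondecreasing with $\mu(0)=0$. Let
\[
C_*S\le\rho\le r_0/h\qquad\text{and}\qquad\eta:=C_*B^2S(\rho^{-1}+\ell\rho h)\le1.
\]
Suppose finally that, for some $\theta^*$, some unit vector $a$ and some $\mathcal J\subset\N_0\cap[0,\rho/4]$, the entries of $\Phi_{\theta^*}(S,0)a$ with indices in $\mathcal J$ have Euclidean norm $R\ge4\eta e^{\mu(S)}$.

Then there is a real $\phi_h\in\mathcal C^\infty(\X)$, independent of the data, with $\|\phi_h\|_{\mathcal C^k}\le C(k)$ for all $k$, such that on $\Omega_h$
\[
\Big(\sum\nolimits_{j\in\mathcal J,\ |k|_\infty\le\rho/2}\big|(\tK^t_u\phi_h)_{j,k}\big|^2\Big)^{1/2}\ge\tfrac14e^{-\log^2h}R.
\]
\end{lem}

\begin{proof}
Let $a^\circ$ be $a$ with the entries $j>\rho/2$ set to zero. Let $b\in\ell^2(\Z^{d-1})$ be the normalization of $e^{i\theta^*\cdot k}(\rho/2-|k|_\infty)_+$. We work in the coordinates $y$ and in the time $s=\tau/h$. Let $z$ solve
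\[
\tfrac{\mathrm dz}{\mathrm ds}=h\tL^{u(t-hs)}z,\qquad z(0)=a^\circ\otimes b.
\]
Let $\chi$ be the restriction to the nodes with $|y|_\infty\le\rho$. These nodes belong to both meshes, so $\zeta=\chi z$ is also a vector on the half-space. It satisfies $\frac{\mathrm d\zeta}{\mathrm ds}=D\zeta+E\zeta+r$ with
\[
E=\chi(h\tL-D)\chi,\qquad r=\chi h\tL(1-\chi)z-(1-\chi)D\chi z.
\]

\emph{Step 1: localization.} For a small fixed $\gamma>0$, let $\omega$ be multiplication by $e^{\gamma(|y|_\infty-\rho/2)}$. The entries of $h\tL$ and $D$ decay exponentially, so $\omega h\tL\omega^{-1}$ and $\omega D\omega^{-1}$ are uniformly bounded by Schur's test. Since $|\omega z(0)|\le1$, we get $|\omega z(s)|\le e^{Cs}$. For large $C_*$, it follows that
\[
|r|\le Ce^{CS-\gamma\rho/2}\le C/\rho.
\]
In the same way, the weight $e^{-\gamma j}$ shows that the entries of $\Phi_{\theta^*}(S,0)(a-a^\circ)$ in $\mathcal J$ have norm at most $e^{CS-\gamma\rho/4}\le C/\rho$.

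\emph{Step 2: the perturbation $E$.} By \eqref{eq:est}, replacing $h\tL$ by $hL$ costs at most $Ch$ in norm. Freezing the vector field at $x^*$ costs at most $C\ell\rho h$. After this, the stiffness matrices agree in all columns selected by $\chi$, and these columns are supported in $|y|_\infty\le\rho+1$. The mass matrices agree up to a distance $c/h$ from this set. By \eqref{eq:neumann}, the compressions of their inverses to it differ by at most $Ce^{-c/h}$. Since $h\le r_0/\rho$,
\[
\|E\|\le C(\rho^{-1}+\ell\rho h).
\]
By Plancherel's theorem, the propagator $\Phi$ of $D$ obeys the same bound as the $\Phi_\theta$. For large $C_*$, we have $BS\|E\|\le1$ and $S|r|\le1$. Duhamel's formula and Gronwall's inequality give first $|\zeta(s)|\le CBe^{\mu(s)}$ and then
\[
|\zeta(S)-\Phi(S,0)z(0)|\le CB^2S(\rho^{-1}+\ell\rho h)e^{\mu(S)}.
\]

\emph{Step 3: freezing the frequency.} Again by Duhamel's formula,
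\[
\|\Phi_\theta(S,0)-\Phi_{\theta^*}(S,0)\|\le CB^2Se^{\mu(S)}\operatorname{dist}(\theta,\theta^*).
\]
The first differences of the sequence $|b_k|$ have $\ell^2$ norm at most $C/\rho$. Hence $\int\operatorname{dist}(\theta,\theta^*)^2|\hat b(\theta)|^2\,\mathrm d\theta\le C\rho^{-2}$, and
\[
|\Phi(S,0)z(0)-(\Phi_{\theta^*}(S,0)a^\circ)\otimes b|\le CB^2S\rho^{-1}e^{\mu(S)}.
\]

\emph{Step 4: the observable.} Restrict all vectors to the nodes in the statement. For large $C_*$, Steps 1--3 show that $z(S)$ differs from $Y=(\Phi_{\theta^*}(S,0)a)\otimes b$ by at most $\eta e^{\mu(S)}\le R/4$. The vector $Y$ has norm $R$ and does not depend on the data. Its real or its imaginary part has norm at least $R/2$. Let $z^\circ$ be the corresponding part of $z(0)$. The surrogate is real, so it maps $z^\circ$ to a vector of norm at least $R/4$ on these nodes.

It remains to realize $z^\circ$ as a projection. Fix a nonzero smooth function $\beta\ge0$ with compact support in the open reference simplex, and let $\beta_K$ be its affine transplant to $K$. There is a unique affine $w_K$ with $\int_K\beta_Kw_Kv=\int_Kz^\circ v$ for all affine $v$. The function $\phi=\sum_K\beta_Kw_K$ satisfies $P\phi=z^\circ$. By scaling and $|z^\circ|\le1$, we have $\|\phi\|_{\mathcal C^k}\le C(k)h^{-k}$. Take $\phi_h=e^{-\log^2h}\phi$.
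\end{proof}

\subsection{Divergence of the prediction}
We can now prove the main result. Recall that $\nu$ denotes the outer normal.

\begin{thm}\label{thm:general}
Let $d\ge2$ and let Assumptions~\ref{as:data} and~\ref{as:lattice} hold. Suppose that there are $u_\pm\in\U$ such that $f^{u_+}(x^*)$ and $f^{u_-}(x^*)$ are linearly independent and
\[
f^{u_-}(x^*)\cdot\nu<0<f^{u_+}(x^*)\cdot\nu.
\]
Let $u^*$ be the point of the segment $[u_-,u_+]$ with $f^{u^*}(x^*)\cdot\nu=0$, and fix any neighbourhood of $u^*$ in $\U$. Then there are $\alpha>0$, times $t_h\to0$, smooth controls $u_h$ with values in this neighbourhood, and observables $\phi_h$ bounded in every $\mathcal C^k(\X)$, all independent of the data, such that
\[
\err_h(\phi_h,u_h,t_h)\ge\exp(h^{-\alpha})
\]
on $\Omega_h$, and hence with probability at least $1-\delta$.
\end{thm}

\begin{proof}
For $u$ in the segment, let $p(u)$ and $q(u)$ be the components of $v=G^{-1}f^u(x^*)$ defined above. The function $p$ is affine and nonconstant, and it vanishes at $u^*$. By linear independence, $v\ne0$ at $u^*$. Permuting $y_2,\dots,y_d$ preserves the triangulation, so we may assume $q(u^*)\ne0$. Then $p/(2|q|)$ is a smooth local coordinate on the segment near $u^*$. For small $\epsilon\in(0,1/4]$, define an input $\hat u$ and a time $s$ as functions of $\sigma$ by
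\[
\frac{p(\hat u)}{2|q(\hat u)|}=2\epsilon\cos(2\sigma),\qquad\frac{\mathrm ds}{\mathrm d\sigma}=\frac1{2|q(\hat u)|},\qquad s(0)=0.
\]
As a function of $s$, the input $\hat u$ is smooth and even, with period $S_0=s(\pi)$. It stays in the given neighbourhood if $\epsilon$ is small. Moreover,
\begin{equation}\label{eq:displ}
\Big|\int_0^sp(\hat u(s'))\,\mathrm ds'\Big|=\epsilon|\sin(2\sigma)|\le\tfrac14.
\end{equation}

By Lemma~\ref{lem:symbol}(i), the half-space equation at $\theta=(\pi,0,\dots,0)$ becomes \eqref{eq:mathieu} in the variable $\sigma$. Lemma~\ref{lem:floquet} therefore gives $\Lambda>1$. Lemma~\ref{lem:power} provides an exponent $l$ and a unit eigenvector $a$ of some $W_{\theta^*}$ whose eigenvalue has modulus $\Lambda$.

Put $\alpha=1/(8l+8)$. Let $S$ be the largest multiple of $S_0$ not exceeding $h^{-2\alpha}$, and set
\[
t_h=hS,\qquad u_h(\tau)=\hat u(\tau/h).
\]
Then $u_h(t_h-\tau)=u_h(\tau)$, so the two time conventions in \eqref{eq:surr} agree. We apply Lemma~\ref{lem:transfer} with
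\[
\mu(s)=\frac{s\log\Lambda}{S_0},\qquad B=\mathcal O(S^l),\qquad\rho=h^{-1/2},\qquad\mathcal J=\N_0\cap[0,\rho/4].
\]
Its hypotheses hold for small $h$. Indeed, $S/\rho\to0$, $\eta=\mathcal O(S^{2l+1}h^{1/2})=\mathcal O(h^{2\alpha})$, and $R=(1-o(1))\Lambda^{S/S_0}$.

We check that the large nodal values are seen in $\A(t_h)$. Consider a trajectory starting at a point with $y_1\ge1/2$ and $|y|_\infty\le\rho$. For $s\le S$, it remains in $|y|_\infty\le2\rho$, where $\frac{\mathrm dy_1}{\mathrm ds}=-p(\hat u(s))+\mathcal O(h^{1/2})$. By \eqref{eq:displ} and $Sh^{1/2}\to0$, the coordinate $y_1$ stays positive. Thus all these points belong to $\A(t_h)$.

Every cell of the half-space meets $\{y_1\ge1/2\}$ in a set of positive volume, and only finitely many shapes occur. By equivalence of norms on affine functions,
\[
\|\tK^{t_h}_{u_h}\phi_h\|_{L^2(\A(t_h))}\ge ch^{d/2}e^{-\log^2h}\Lambda^{S/S_0}.
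\]
The true observable is bounded and $S\ge h^{-2\alpha}-S_0$, so the claim follows.
\end{proof}

\begin{rem}
For $d=2$, the right-hand side of \eqref{eq:disp} is at most $-\frac14p^2(b_++b_-)^2\le0$ whenever $|p|\le2|q|$. Every value of $u_h$ satisfies this inequality. Hence each frozen half-space generator has purely imaginary spectrum, and the growth is created by the variation of the control.
\end{rem}

In Theorem~\ref{thm:general}, the control depends on $h$, and the error is found close to the boundary after a short time. The next result shows that divergence needs none of these features. It also shows that the order $\exp(C/h)$ in \eqref{eq:crude} cannot be improved.

\begin{thm}\label{thm:switch}
Consider $\dot x=u$ with $\X=\U=[0,1]^2$, the standard triangulation with spacing $h$, and data satisfying Assumption~\ref{as:data}. Fix a sufficiently small $t_0>0$, and let
\begin{gather*}
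u=(0,1)\ \text{ on }[0,t_0),\qquad u=(1,\tfrac12)\ \text{ on }[t_0,2t_0],\\
\mathcal B=[1-2t_0,\,1-\tfrac32t_0]\times[\tfrac14,\tfrac34].
\end{gather*}
All trajectories starting in $\mathcal B$ keep a distance of at least $t_0/2$ from $\partial\X$. Nevertheless, there are observables $\phi_h$, bounded in every $\mathcal C^k(\X)$ and independent of the data, such that on $\Omega_h$
\[
\|\phi_h(x(2t_0;\cdot,u))-\tK^{2t_0}_u\phi_h\|_{L^2(\mathcal B)}\ge\exp\big(t_0/h-2\log^2h\big).
\]
\end{thm}

\begin{proof}
Both coordinates are nondecreasing, and the total displacement is $(t_0,\frac32t_0)$. This proves the first claim for $t_0\le1/8$.

Assumption~\ref{as:lattice} holds with $x^*=(1,\frac12)$, $G=-\operatorname{Id}$ and $r_0=1/5$. We have $\ell=0$ and $S=2t_0/h$. The velocity in Lemma~\ref{lem:transfer} has $(p,q)=(1,0)$ for $s<S/2$ and $(p,q)=(0,-1)$ afterwards. In the first phase, \eqref{eq:disp} reads
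\[
\lambda^2=\frac{(1-c_\theta^2)(1-4c_\theta^2)}{1+c_\theta^2+c_\theta^4}.
\]
The right-hand side is smaller than one for $\theta\ne\pi$, while $D_\pi=\Pi$. Hence Lemma~\ref{lem:power} applies with $S_0=1$, $\Lambda=e$ and $l=0$. In the second phase, the propagators are $M_\theta$-unitary. The growth hypothesis of Lemma~\ref{lem:transfer} thus holds with $\mu(s)=\min\{s,S/2\}$ and an absolute constant $B$. Take $\rho=r_0/h$, so that $\eta=10C_*B^2t_0$.

Let $\theta^*=\pi$ and $a=(1,0,0,\dots)$. The first phase multiplies $a$ by $e^{S/2}$, and the second applies $e^{-iSJ}$. Extending sequences evenly to $\Z$ turns $J$ into the Fourier multiplier $\cos\xi$. Therefore
\[
|(\Phi_\pi(S,0)a)_j|=e^{S/2}|\beta_j|,
\]
where the $\beta_j$ are the Fourier coefficients of $e^{-iS\cos\xi}$. For $\omega\in\R$, Parseval's identity gives, as $S\to\infty$,
\[
\sum_{j\in\Z}|\beta_j|^2e^{i\omega j/S}=\frac1{2\pi}\int_0^{2\pi}e^{-iS(\cos(\xi+\omega/S)-\cos\xi)}\,\mathrm d\xi\longrightarrow\frac1{2\pi}\int_0^{2\pi}e^{i\omega\sin\xi}\,\mathrm d\xi.
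\]
So, under the probability weights $|\beta_j|^2$, the variable $j/S$ converges in law to the sine of a uniform angle. For $\mathcal J=\N_0\cap[0.8S,0.9S]$ and small $h$, we obtain $R\ge c_0e^{S/2}$ with an absolute constant $c_0>0$.

If $t_0$ is small, then $C_*S\le\rho$ and $\eta\le\min\{1,c_0/4\}$, so Lemma~\ref{lem:transfer} applies. The nodes in its conclusion satisfy $1-1.8t_0\le x_1\le1-1.6t_0$ and $|x_2-\frac12|\le\frac1{10}+h$. All cells adjacent to them lie in $\mathcal B$. Consequently,
\[
\|\tK^{2t_0}_u\phi_h\|_{L^2(\mathcal B)}\ge ch\,e^{-\log^2h}e^{t_0/h},
\]
while the true observable is bounded.
\end{proof}

For the time convention of~\cite{Source}, exchange the two pieces of the control. Since $\tL^0=0$ here, continuing with $u=0$ gives the same error at every later time.

So far the observable depends on $h$. A random superposition removes this dependence.

\begin{cor}\label{cor:single}
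In the setting of Theorem~\ref{thm:general} or Theorem~\ref{thm:switch}, denote the stated lower bound by $E_h$. Fix $\delta<1/2$ and sample sizes $m=m(h)$ satisfying Assumption~\ref{as:data}. Let $\varphi_0\in\mathcal C^\infty(\X)$, and let the $\xi_h$ be independent and uniform on $[-1,1]$. Then, for almost every sequence $(\xi_h)$, the observable
\[
\varphi=\varphi_0+\sum\nolimits_h\xi_hh^2\phi_h\in\mathcal C^\infty(\X)
\]
has the following property. For all sufficiently small $h$, the error in the respective theorem, with $\varphi$ in place of $\phi_h$, is at least $h^4E_h$ with probability at least $1-2\delta$.
\end{cor}

\begin{proof}
The sum runs over small $h=1/n$ and converges in every $\mathcal C^k$. Fix data in $\Omega_h$ and all coefficients except $\xi_h$. The error is a seminorm of $\varphi$. Hence two values of $\xi_h$ for which it is below $h^4E_h$ differ by at most $2h^2$, and such values have probability at most $h^2$.

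Call $(\xi_h)$ bad at level $h$ if the data in $\Omega_h$ with error below $h^4E_h$ have probability greater than $\delta$. By Fubini's theorem and Markov's inequality, this happens with probability at most $h^2/\delta$. These probabilities are summable, and the Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{rem}
For $m=\infty$, the conclusion of Corollary~\ref{cor:single} is deterministic. For fixed $h$, the estimators converge almost surely to $L^{e_i}$ as $m\to\infty$. So for one fixed smooth observable and every small $h$, the error is large with probability tending to one as $m\to\infty$. This contradicts \cite[Theorem~6]{Source}. The proof given there identifies the projected surrogate on $\A(t)$ with a Galerkin solution that has prescribed inflow values. The analogous identity holds for the transport equation, but the discretization does not respect its domain of dependence. The estimation bounds of \cite[Section~3]{Source}, which concern a fixed dictionary, are not affected.
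\end{rem}

\section{Consequences for optimal and predictive control}\label{sec:control}

The performance bound in \cite[Proposition~8(1)]{Source} is the error bound applied to the stage cost. By Corollary~\ref{cor:single}, it fails for the systems above after an arbitrarily small smooth perturbation of any smooth state cost. In the typical situation where the controller can push the state back into $\X$, we can say exactly when a uniform bound holds.

\begin{cor}[Dichotomy]\label{cor:dich}
Let $d\ge2$, let the $g_i$ be of class $\mathcal C^2$, and let Assumption~\ref{as:data} hold. Suppose that, at each point $x$ of a dense subset of $\partial\X$, the meshes are a lattice and the set $\{f^u(x)\mid u\in\U\}$ contains a strictly inward vector and spans at least a plane. Put
\[
\mathcal E_h:=\sup\{\err_h(\varphi,u,t)\mid\|\varphi\|_{\mathcal C^2}\le1,\ u\text{ a control},\ 0\le t\le T\}.
\]
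If $\X$ is forward invariant under every control, then $\mathcal E_h\le Ch$ on $\Omega_h$. Otherwise, $\mathcal E_h\ge c\exp(h^{-\alpha})$ on $\Omega_h$ for some $\alpha>0$.
\end{cor}

\begin{proof}
The first case is Theorem~\ref{thm:pos}(a). Suppose that no point of the dense set has a strictly outward velocity. By continuity, $f^u\cdot\nu\le0$ on every closed facet, and $\X$ is invariant by Nagumo's theorem. Hence, in the second case, some point of the dense set has both an outward and an inward velocity. If they are parallel, move the outward one slightly towards a velocity off their common line. This is possible because $\U$ is convex. Now apply Theorem~\ref{thm:general}.
\end{proof}

Thus, it is not enough that the applied control keeps the relevant trajectories in $\X$. Invariance can, however, be enforced on the data by a standard cutoff. As in \cite[Section~5]{Source}, let the state constraint set be contained in a compact set $\X_0\subset\operatorname{int}\X$. Choose $\vartheta\in\mathcal C^2(\R^d)$ with $\vartheta=1$ on $\X_0$ and $\vartheta=0$ on $\partial\X$.

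\begin{prop}[Cutoff surrogate]\label{prop:cutoff}
Let the $g_i$ be of class $\mathcal C^2$, and multiply each datum $(f^{e_i}\cdot\nabla\psi_k)(x_l)$ by $\vartheta(x_l)$. Under Assumption~\ref{as:data}, the resulting bilinear surrogate satisfies, with probability at least $1-\delta$,
\[
\|\varphi(x(t;\cdot,u))-\tK^t_u\varphi\|_{L^2(\A_0(t))}\le Ch\|\varphi\|_{\mathcal C^2}
\]
for all $\varphi\in\mathcal C^2(\X)$, all controls and all $t\le T$. Here $\A_0(t)$ is the set of initial states whose trajectories stay in $\X_0$ up to time $t$, and $C$ also depends on $\vartheta$.
\end{prop}

\begin{proof}
The modified data are those of the system $\dot x=\vartheta(x)f^u(x)$. This system leaves $\X$ invariant, and its trajectories from $\A_0(t)$ are those of \eqref{eq:ode}. Apply Theorem~\ref{thm:pos}(a).
\end{proof}

Taking for $\varphi$ a stage cost or a constraint function gives $L^2$ accuracy $\varepsilon$ along feasible trajectories, uniformly in the control. This requires $h$ of order $\varepsilon$ and $\mathcal O(\varepsilon^{-d-2}\log(1/(\varepsilon\delta)))$ samples per input.

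\section{Conclusion and outlook}\label{sec:end}

Under the hypotheses of Corollary~\ref{cor:dich}, finite element eDMD converges uniformly in the control exactly when the sampled set is invariant under all controls. For $\dot x=u$ on the square, the worst-case error has the exact order $\exp(\Theta(1/h))$, whereas on an equidistantly meshed interval it is $\mathcal O(h)$. For $\mathcal C^2$ vector fields, a cutoff of the data restores convergence along trajectories that stay in a fixed interior set.

Several questions remain open. We do not know whether Theorem~\ref{thm:general} always holds with $\exp(c/h)$, or whether it extends to all shape-regular meshes. We have not decided the case of constant controls on non-invariant sets for $d\ge2$, nor whether a prescribed observable such as $|x|^2$ excites the instability. Finally, we do not claim that the exponent $d+2$ in Assumption~\ref{as:data} is optimal.

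\end{document}
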